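# The Positive Curvature Needed for a Given High-SNR Slope of 3:2 and 2:3 Shannon-Kotel'nikov Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much positive Gaussian curvature a smooth surface needs in order to reach a given high-SNR slope as a 3:2 or 2:3 Shannon-Kotel'nikov (S-K) mapping. The metric tensor is assumed to obey a balance condition, and 3:2 mappings are measured by the usual weak noise distortion. The bounds match up to constants for bounded sources with suitable densities, and up to a logarithm for Gaussian sources. Within this class, no ruled or minimal surface improves on the slope of a system split into curves. The main tool is a local form of Burago's area inequality, valid for every smooth immersed disc in $\mathbb R^3$.

## I. Introduction

Floor and Ramstad [1] look for surfaces whose signal-to-distortion ratio (SDR) has the slope of the optimal performance theoretically attainable (OPTA). This slope is $2/3$ for 3:2 mappings and $3/2$ for 2:3 mappings. They argue that developable surfaces fail because they split into curves, which limits the slopes to $1/2$ and $1$. Their Helicoid, Monge surface and Snail Surface also fall away from OPTA.

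We ask *how much Gaussian curvature $K$ must be spent to obtain a given slope.* The relevant quantity is the total positive curvature $\omega=\int\max(K,0)\,dA$. Among smooth mappings that are *balanced* (Definitions 1 and 2) and have $\omega\le\Omega$, the best performance is, up to constant factors,

$$\mathrm{SDR}_{3:2}\asymp\sqrt{(1+\Omega)\,\mathrm{SNR}},\qquad 0\le\Omega\le \mathrm{SNR}^{1/3},\tag{1}$$

$$\mathrm{SDR}_{2:3}\asymp(1+\Omega)\,\mathrm{SNR},\qquad 0\le\Omega\le\sqrt{\mathrm{SNR}/\log\mathrm{SNR}}.\tag{2}$$

Both ranges end at the OPTA slope. Equation (1) refers to the weak noise distortion of [1], [2], and (2) to the exact distortion. The source has bounded support. Its pdf is bounded in (1), and bounded below on some disc in (2). For Gaussian sources the upper bounds are unchanged and the constructions lose at most a factor of order $\log\mathrm{SNR}$.

Codes that are not smooth surfaces were already known to reach or approach the OPTA slope in related settings [3], [4]. The new point here is the price in curvature.

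The closest geometric result is due to Burago [5], [6]: an immersed disc with boundary length $L$ that lies *entirely* in a ball of radius $R$ has area $A\le C(RL+R^2\omega)$. An S-K surface need not stay in any fixed ball, so this does not suffice. Theorem 2 shows that the area inside *any* ball of radius $r$ is at most $Cr(L+\sqrt{A\omega})$. This contains Burago's bound for discs and, to our knowledge, is new even when $K\le0$.

## II. Tools from differential geometry

### A. Notation

Surfaces are smooth immersions $\mathbf S$ into $\mathbb R^3$, with unit normal $\nu$ and metric tensor $G$. Put $K^\pm=\max(\pm K,0)$. For a compact surface, $A$ is the area, $L$ the boundary length, and $\omega=\int K^+dA$. The area of $\{\|\mathbf S\|\le r\}$, counted with multiplicity, is $A_r$.

We write $a\lesssim b$ for $a\le Cb$. The constant is absolute in geometric statements. In statements about distortion it may depend on the source and on the balance constant $\beta$.

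Suppose $\mathbf S$ is defined on a plane disc of radius $2a$, and let $\mathcal E=\int\operatorname{tr}G$. By Cauchy-Schwarz and averaging over radii, some concentric disc with radius in $[a,2a]$ has

$$L^2\le4\pi\mathcal E,\qquad A\le\mathcal E/2.\tag{3}$$

### B. Parallel curves

Let $d$ be the distance to the boundary of a smooth Riemannian disc.

**Theorem 1** (*Fiala, Hartman*). For almost every $t\in(0,\max d)$, the set $\{d\ge t\}$ is bounded by finitely many disjoint, piecewise smooth, simple closed curves, of total length

$$\ell(t)\le L-2\pi t+\int\min(d,t)\,K\,dA.\tag{4}$$

*Proof:* See [7, Sec. 6] and [8, Ch. 4]. □

The components of $\{d\ge t\}$ are discs, since $\{d<t\}$ is connected. From (4) and the coarea formula, for all $t>0$,

$$\operatorname{area}\{d\le t\}\le t(L+t\omega),\qquad \int\min(d,t)K^-dA\le L+t\omega.\tag{5}$$

## III. New theorems on area and distortion

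### A. A local area inequality

We first count the sheets of a surface through its apparent contours. The sign rule for contours is Koenderink's [9], and averaging their curvature over viewing directions is a method of integral geometry [10].

**Proposition 1** (*Contour bound*). Let $W$ be a compact plane domain with smooth boundary and $h$ holes. Let $\mathbf S$ immerse $W$ with $\|\mathbf S\|\le R$. For $0<r\le R$,

$$A_r\lesssim r\Big(L+R(\omega+h)+\int(r+\|\mathbf S\|)K^-dA\Big).\tag{6}$$

*Proof:* We may assume that $W$ is connected. For a unit vector $e$, let $F$ be the projection of $\mathbf S$ onto $e^\perp$. Its Jacobian is $\nu\cdot e$. Let $\mu(y)$ count the preimages of $y$, and let $B$ be the disc $\|y\|\le r$ in $e^\perp$. By the area formula, the mean of $\int_B\mu$ over $e$ is at least $A_r/2$.

**Contours.** By Sard's theorem, for almost every $e$, zero is a regular value of $\nu\cdot e$ on $W$ and on $\partial W$. Then $\Gamma=\{\nu\cdot e=0\}$ consists of finitely many disjoint loops and arcs ending on $\partial W$. Put $W^\pm=\{\pm\nu\cdot e\ge0\}$, and orient $\Gamma$ as part of $\partial W^+$.

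On $\Gamma$ the normal lies in $e^\perp$. Call its polar angle $\varphi$. The Gauss map has Jacobian $K$ and sends $W^+$ into the upper hemisphere, so

$$K=\|\nabla(\nu\cdot e)\|\,\frac{d\varphi}{ds}\quad\text{on }\Gamma .$$

The directions perpendicular to a given normal form a circle of length $2\pi$. The coarea formula therefore gives, for continuous $g\ge0$,

$$\operatorname*{mean}_e\int_\Gamma g\,(d\varphi)^\pm=\frac12\int_W gK^\pm dA.\tag{7}$$

Write $\operatorname{ind}$ for the winding number about $y$. For each component $\gamma$ of $\Gamma$, close $F(\gamma)$ by a straight chord to obtain $\hat\gamma$. Loops need no chord. Obtain $C^\pm$ from $F(\partial W^\pm)$ by deleting the loops of $\Gamma$ and replacing its arcs by their chords. For almost every $y$,

$$\mu=\operatorname{ind}F(\partial W^+)-\operatorname{ind}F(\partial W^-)=2\sum_\gamma\operatorname{ind}\hat\gamma+\operatorname{ind}C^+-\operatorname{ind}C^-.\tag{8}$$

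**One contour against its chord.** Parametrize $F(\gamma)$ as $c(t)$, $0\le t\le1$, so that $c'\cdot\nu=0$. Put $\theta=\int_\gamma(d\varphi)^+$. Let $Z(y)$ count the zeros of $(c(t)-y)\cdot\nu(t)$. The map $(t,u)\mapsto c(t)+u\nu^\perp(t)$ has Jacobian $|u\varphi'|$ and covers $y$ exactly $Z(y)$ times. Hence

$$\int_BZ\le2r\int_\gamma(r+\|\mathbf S\|)\,|d\varphi|.$$

For $y$ off $\hat\gamma$, choose $\psi=\arg(c-y)-\varphi$ continuously. Since $Z$ counts the zeros of $\cos\psi$, the increment of $\psi$ satisfies $\Delta\psi\le\pi(Z+1)$. The chord subtends an angle less than $\pi$, so

$$2\pi\operatorname{ind}\hat\gamma<\theta+\Delta\psi+\pi.$$

If $Z\ge1$, this gives $\operatorname{ind}\hat\gamma\le\theta+2Z$.

If $Z=0$, it gives $\operatorname{ind}\hat\gamma\le\theta+1$, and a positive winding number requires $\Delta\psi>\pi-\theta$. As $\psi$ stays between consecutive zeros of the cosine, $\psi(0)$ is then within $\theta$ of one of them. Thus $|(c(0)-y)\cdot\nu(0)|\le2R\theta$. This confines $y$ to a strip whose area in $B$ is at most $8rR\theta$.

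Combining the two cases,

$$\int_B\operatorname{ind}\hat\gamma\lesssim rR\,\theta+r\int_\gamma(r+\|\mathbf S\|)(d\varphi)^-.\tag{9}$$

**The chords.** Form the graph whose vertices are the $h+1$ boundary circles and whose edges are the arcs of $\Gamma$. Regard $W$ as lying in a sphere. For one component of the graph, remove from the sphere the complementary discs bounded by its circles, and cut along a spanning tree. The result is a disc, in which the other arcs of that component are disjoint cross-cuts.

Map the boundary of this disc to $e^\perp$ by $F$ on the circles, and by chords on both copies of each tree arc. Over all components these closed curves have length at most $L+4Rh$. The faces left by the cross-cuts give exactly the curves that make up $C^+$ and $C^-$. Appendix B therefore yields

$$\int_B\big(|\operatorname{ind}C^+|+|\operatorname{ind}C^-|\big)\le4\pi r(L+4Rh).$$

Insert this and (9) into (8), and average with (7). □

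Negative curvature can accumulate without limit near the boundary. The next result removes the layer where this happens.

**Proposition 2** (*Trimming*). Let $\Sigma$ be a smooth Riemannian disc. Let $w$ be smooth, with $0<w<R$ and $\|\nabla w\|<1$. Then $\{d\ge w\}$ is covered by finitely many disjoint smooth discs $\Sigma_j\subset\Sigma$ with

$$\sum_j\Big(L(\Sigma_j)+\int_{\Sigma_j}wK^-dA\Big)\lesssim L+R\omega.\tag{10}$$

*Proof:* Attach a thin collar as in Appendix A. This gives a disc $\Sigma'$ with strictly convex boundary, $L(\Sigma')\le2L$ and $\omega(\Sigma')\le\omega+L/R$. If the collar is thin enough, $w$ extends with the same strict bounds.

Put $T=\oint_{\partial\Sigma'}ds/w$. Along an arc with $\int ds/w=b$, the function $w$ varies by a factor at most $e^b$.

If $T\ge3/20$, divide the boundary into $\lfloor20T\rfloor\ge3$ arcs with equal $b\in[1/20,1/15]$. The arc starting at $v_i$ then has length between $w(v_i)/25$ and $w(v_i)/10$. Join consecutive $v_i$ by shortest paths.

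By strict convexity these paths are geodesics running through the interior. Two of them cannot meet twice, since both are minimizing. They cannot cross once, since their endpoints do not interlace. They therefore divide $\Sigma'$ into a geodesic polygon $\Pi$ and *caps* $\Lambda$. Each cap has a vertex $v\in\partial\Sigma'$ and perimeter at most $w(v)/5$.

If $T<3/20$, take $\Pi$ empty and let $\Sigma'$ be the only cap, with any boundary point as $v$. The same perimeter bound holds.

Round all corners in tiny neighborhoods outside $\Sigma$. Since $\sum w(v_i)\le50L$, inequality (16) in Appendix A gives

$$L(\Pi)+\int_\Pi wK^-dA\lesssim L+R\omega.$$

Next consider a cap $\Lambda$, with boundary distance $d_\Lambda$. A point of $\Sigma\cap\Lambda$ with $d_\Lambda\le w(v)/4$ is within $0.4\,w(v)$ of $v$. At such a point $d\le0.4\,w(v)<w$. We may thus discard the cap if $\max d_\Lambda\le w(v)/4$.

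Otherwise keep $\Lambda'=\{d_\Lambda\ge t\}$ for some $t\in(w(v)/5,w(v)/4)$ allowed by Theorem 1. Since $L(\Lambda)\le t$, (4) gives

$$L(\Lambda')+t\int_{\Lambda'}K^-dA\le t\,\omega(\Lambda).$$

Multiplying by $R/t>1$ shows that $\Lambda'$ contributes at most $R\,\omega(\Lambda)$ to (10). These contributions sum to at most $R\omega+L$.

The retained discs contain $\{d\ge w\}$ in their interiors. Intersect them transversally with the disc $\{d\ge\tau\}\subset\Sigma$, for a small generic $\tau$, and round the corners. The complement in a surrounding plane stays connected, so the components are still discs. The added length is $O(L)$. □

**Theorem 2** (*Local area inequality*). Every smooth immersed closed disc in $\mathbb R^3$ satisfies, for every $r>0$ and every choice of origin,

$$A_r\le Cr\big(L+\sqrt{A\omega}\,\big),\tag{11}$$

where $C$ is an absolute constant.

*Proof:* Fix $R\ge r$. Apply Proposition 2 with

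$$w=\frac{R\rho}{R+\rho},\qquad \rho=\sqrt{r^2+\|\mathbf S\|^2}.$$

A point with $\|\mathbf S\|\le r$ outside the discs $\Sigma_j$ has $d<w<2r$. By (5), such points have total area $O(rL+r^2\omega)$.

By the coarea formula and Sard's theorem, there is a regular level $\{\|\mathbf S\|=R'\}$ with $R'\in[R,2R]$ that has length at most $2A/R$ and is transversal to all $\partial\Sigma_j$. From each $\Sigma_j$ remove those components of $\Sigma_j\cap\{\|\mathbf S\|>R'\}$ that contain a point $p$ with $\|\mathbf S(p)\|>4R$. Call the remainder $W$.

Each hole of $W$ is a removed component that does not meet $\partial\Sigma_j$. For every $e$ within $60^\circ$ of $\mathbf S(p)$, the function $\mathbf S\cdot e$ has an interior maximum on that component. There $\nu=\pm e$ and $K\ge0$. These directions fill a spherical cap of area $\pi$, so the component carries positive curvature at least $\pi$. Thus $h\le\omega/\pi$.

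On $W$ we have $\|\mathbf S\|\le4R$, and hence $r+\|\mathbf S\|\lesssim w$. Round the corners of $W$ by an arbitrarily small amount. Then (6), with $4R$ in place of $R$, and (10) give

$$A_r\lesssim r\,(L+R\omega+A/R).$$

If $\omega=0$, let $R\to\infty$. If $\sqrt{A/\omega}\ge r$, take $R=\sqrt{A/\omega}$. In the remaining case $A_r\le A\le r\sqrt{A\omega}$. □

When the whole disc lies in the ball, $A_r=A$, and (11) gives Burago's bound. The theorem has no analogue in $\mathbb R^4$. The product of two plane curves of length $\lambda$ in the unit disc is flat and has $L=4\lambda$, but its area in a fixed ball is $\lambda^2$.

Area alone does not control approximation distortion, because thin tubes cover space with almost no area. We handle them with Vitushkin's method of counting grid cubes [11].

**Proposition 3** (*Covered volume*). For a smooth immersed disc and $0<\delta\le r$, the points $\|\mathbf x\|\le r$ within distance $\delta$ of the surface have volume

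$$V\lesssim\delta A_{4r}+\delta^2(L+r\omega)+\delta^3.\tag{12}$$

*Proof:* Take a cubic grid of mesh $\delta$ with uniformly random orientation and offset. Let $M$ count the cubes that meet the surface within radius $2r$. These cubes lie within radius $4r$, and $V\le27\delta^3M$.

Unless the surface lies in one cube, it meets a face of each counted cube, since it is connected. Almost surely all plane sections are transversal. The section curve through a point of that face either reaches an edge, ends on the boundary of the disc inside the face, or is a loop inside the face.

The expected numbers of edge points and of endpoints are at most $3A_{4r}/\delta^2$ and $3L/\delta$.

For a plane with normal $e$, the region of the disc immediately inside each loop contains an interior local extremum of $\mathbf S\cdot e$. Different loops give different regions. By the area formula for the Gauss map, the mean number of such extrema is at most $\omega/(2\pi)$. Only $O(r/\delta)$ planes are involved, which gives (12). □

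### B. 3:2 dimension reducing mappings

From now on the average power per channel is at most one, the noise $\mathbf n$ is i.i.d. Gaussian with variance $\sigma_n^2$, and $\mathrm{SNR}=\sigma_n^{-2}\ge3$. The SDR is $\sigma_x^2/D$.

An arbitrary measurable encoder maps $\mathbf x\in\mathbb R^3$ to $\mathbf z\in\mathbb R^2$. The decoder is a smooth immersion $\mathbf S$. As in [1], [2], the distortion is the sum of the approximation distortion and the weak channel distortion,

$$D=\tfrac13E\|\mathbf x-\mathbf S(\mathbf z)\|^2+\tfrac13\sigma_n^2\,E\operatorname{tr}G(\mathbf z).\tag{13}$$

**Definition 1** (*Balanced 3:2 mapping*). The mapping is $\beta$-balanced if there is a solid ellipse $U$ of diameter at most $\beta$ such that:

i) $\Pr\{\mathbf z\in U\}\ge1/\beta$;

ii) $\mathbf S$ is defined on the concentric ellipse $2U$, and the area average of $\operatorname{tr}G$ over $2U$ is at most $\beta\,E\operatorname{tr}G(\mathbf z)$. □

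For a decoder on the whole plane, either of two conditions gives a fixed $\beta$. One is that $\operatorname{tr}G$ varies by a bounded factor, as for shape preserving mappings. The other is that the channel pdf is bounded below on a fixed disc after each component is scaled to unit power.

Some such assumption is needed. If $\mathbf z$ takes finitely many values, a change of coordinates makes $G$ arbitrarily small at those values, and (13) no longer reflects the noise.

**Theorem 3** (*3:2 bound*). If the source has a bounded pdf, every $\beta$-balanced mapping with $\omega\le\Omega\le\mathrm{SNR}$ has distortion (13) satisfying

$$D\gtrsim\big((1+\Omega)\,\mathrm{SNR}\big)^{-1/2}.$$

*Proof:* Choose $r\ge1$ with $\Pr\{\|\mathbf x\|>r\}\le1/(3\beta)$, and put $\delta^2=9\beta D$. We may assume $\delta\le r$, since otherwise $D\gtrsim1$. By Markov's inequality, the event

$$\mathbf z\in U,\qquad\|\mathbf x\|\le r,\qquad\|\mathbf x-\mathbf S(\mathbf z)\|\le\delta$$

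has probability at least $1/(3\beta)$.

Reparametrize $U$ affinely by the unit disc. The affine map has norm at most $\beta/2$, so ii) gives $\mathcal E\lesssim E\operatorname{tr}G\lesssim D\,\mathrm{SNR}$. By (3), some disc between $U$ and $2U$ has $L^2+A\lesssim D\,\mathrm{SNR}$.

For this disc $V\gtrsim1$, since the pdf is bounded. From (11) and (12),

$$1\lesssim D\sqrt{(1+\Omega)\,\mathrm{SNR}}+D\,\Omega+D^{3/2}.$$

As $\Omega\le\mathrm{SNR}$ and $D\lesssim1$, the last two terms are at most constant multiples of the first. □

### C. 2:3 dimension expanding mappings

Here the encoder is a smooth immersion $\mathbf S$, the decoder is arbitrary, and $D$ is the exact mean squared error. Fix a disc $U$ on which the source pdf is bounded below by a positive constant.

**Definition 2** (*Balanced 2:3 mapping*). The mapping is $\beta$-balanced if the product of the area averages of $\operatorname{tr}G$ and $\operatorname{tr}G^{-1}$ over $U$ is at most $\beta$. □

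For a shape preserving mapping this product equals four.

**Theorem 4** (*2:3 bound*). Every $\beta$-balanced mapping with $\omega\le\Omega$ satisfies

$$D\gtrsim\big((1+\Omega)\,\mathrm{SNR}\big)^{-1}.$$

*Proof:* Let $\lambda^2$ be the average of $\operatorname{tr}G$ over $U$, and let $U'$ be the concentric disc of half the radius. By the power constraint, balance and Markov's inequality, there is a constant $r$ such that $\|\mathbf S\|\le r$ and $\sqrt{\det G}\gtrsim\lambda^2$ on at least half of $U'$. Thus (3) and (11) give

$$\lambda^2\lesssim A_r\lesssim\lambda(1+\sqrt\Omega),\qquad\text{so}\qquad\lambda^2\lesssim1+\Omega.$$

We finish with the standard two-point argument. Take a vector $\mathbf v$ of length $\epsilon\sigma_n/\sqrt{1+\Omega}$, with $\epsilon$ a small constant. Then

$$\int_{U'}\|\mathbf S(\mathbf x+\mathbf v)-\mathbf S(\mathbf x)\|^2d\mathbf x\le\|\mathbf v\|^2\int_U\operatorname{tr}G\lesssim\epsilon^2\sigma_n^2.$$

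On at least half of $U'$ the two channel points are therefore within $\sigma_n$ of each other. Their output distributions are then within total variation $1/2$. For any decoder, the expected squared errors at $\mathbf x$ and $\mathbf x+\mathbf v$ sum to at least $\|\mathbf v\|^2/4$. Integration gives $D\gtrsim\|\mathbf v\|^2$. □

## IV. Construction of mappings that meet the bounds

Both constructions use a *serpentine*. This is a smooth unit speed plane curve made of $m$ equal horizontal passes, stacked at spacing $a$ and joined alternately on the right and on the left by U-turns. The turns are copies of one convex arc, scaled by $a$, and each has length at most $2a$.

A bounded source is first scaled into the unit cube or square. Scaling does not change $\omega$.

### A. 3:2 mapping: the corrugated serpentine

**Theorem 5.** Let the source have bounded support, and let $0\le\Omega\le\mathrm{SNR}^{1/3}$. There is an embedded 3:2 mapping, balanced with an absolute $\beta$, that has $\omega\le\Omega$ and

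$$D\lesssim\big((1+\Omega)\,\mathrm{SNR}\big)^{-1/2}.$$

This holds both for (13) and for the exact mean squared error.

*Proof:* Take an integer $m\ge1$ and a real $b\ge1$. Put $\lambda=6mb$ and $N=\lceil m\lambda\rceil$. Let $c=(c_1,c_2)$ be the serpentine with passes $[-2b,2b]\times\{j/m\}$, $1\le j\le m$, prolonged by straight rays. All passes are traversed for parameters in $[0,\lambda]$.

Let $\chi$ be a fixed smooth function that equals one on $[-1,1]$ and is supported in $(-2,2)$. Let $s(t)=\sin(2\pi Nt)$ on $[0,1]$. Continue $s$ smoothly to zero within distance $1/N$ on each side, so that $|s|\lesssim1$, $|s'|\lesssim N$, and $s'$ has $O(N)$ intervals of monotonicity. Define

$$\mathbf S(\mathbf z)=\Big(c_1(\lambda z_1),\ z_2,\ c_2(\lambda z_1)+f\big(c_1(\lambda z_1),z_2\big)\Big),\qquad f(x_1,x_2)=\frac{\chi(x_1/b)\,s(x_2)}m.\tag{14}$$

This is the image of an embedded cylinder under a shear of $\mathbb R^3$, so it is embedded.

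**Power and approximation distortion.** Given $\mathbf x\in[0,1]^3$, choose $j$ with $|mx_3-j|\le1$. Choose $z_1$ with $c(\lambda z_1)=(x_1,j/m)$. Choose $z_2\in[0,1]$ within $1/N$ of $x_2$ with $s(z_2)=mx_3-j$. Then $\mathbf z\in[0,1]^2$ and $\|\mathbf x-\mathbf S(\mathbf z)\|\le1/N$.

**Channel distortion.** Everywhere $g_{11}\asymp\lambda^2$ and $g_{22}\lesssim1+N^2/m^2\lesssim\lambda^2$. The mapping is therefore balanced and has Lipschitz constant $O(\lambda)$. Both notions of distortion satisfy

$$D\lesssim m^{-4}b^{-2}+m^2b^2\sigma_n^2.$$

**Curvature.** Off the passes, $K=0$. Each pass is a translate of the graph of $f$, on which

$$K^+dA\le|f_{11}|\,|f_{22}|\,(1+f_2^2)^{-3/2}\,dx_1dx_2.$$

Here $|f_{11}|\lesssim1/(mb^2)$. The integral of $|f_{22}|(1+f_2^2)^{-3/2}$ over an interval of monotonicity of $s'$ is at most two. Summing over $m$ passes of length $4b$ gives $\omega\lesssim N/b$. Hence $\omega\le C_1m^2$ for an absolute $C_1\ge1$.

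**Optimization.** If $\Omega\ge C_1$, take $m=\lfloor\sqrt{\Omega/C_1}\rfloor$. Otherwise take $m=1$ and replace $\chi$ by one, which gives a cylinder with $\omega=0$. Set $b^2=1/(m^3\sigma_n)$. Then $b\ge1$ because $m^2\le\mathrm{SNR}^{1/3}$, and $D\lesssim\sigma_n/m$. □

Restricted to $[0,1]^2$, the surface (14) has $L\lesssim\lambda$, $A\lesssim\lambda^2$, $\omega\lesssim m^2$ and $A_3\gtrsim m\lambda$. The term $\sqrt{A\omega}$ in (11) is thus attained up to a constant. The cylinder does the same for the term $L$.

### B. 2:3 mapping: a twice folded Monge surface

We fold a sheet into a slab and then fold the slab. Snake-like folding of boxes is a familiar device, see e.g. [12]. What matters here is its cost in curvature.

**Theorem 6.** Let the source have bounded support, and let $0\le\Omega\le\sqrt{\mathrm{SNR}/\log\mathrm{SNR}}$. There is an embedded 2:3 mapping, balanced with an absolute $\beta$, that has $\omega\le\Omega$ and exact distortion

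$$D\lesssim\big((1+\Omega)\,\mathrm{SNR}\big)^{-1}.$$

*Proof:* Consider a serpentine $c$ with $m$ unit passes at heights $0,a,\dots,(m-1)a$, where $a\le1$. Its length lies in $[m,3m]$. Let $\mathbf p$ be its unit normal, $\kappa$ its signed curvature, and $T(u,t)=c(u)+t\mathbf p(u)$. There is an absolute $\eta\in(0,1)$ such that on the strip $|t|\le\eta a$,

$$|t\kappa|\le\tfrac12,\qquad\|T(\xi)-T(\xi')\|\ge\eta\min(\|\xi-\xi'\|,a).\tag{15}$$

To see this, scale by $1/a$. The curvature is then uniformly bounded, which settles nearby parameters. Parameters a fixed distance apart give uniformly separated points of the curve, since the passes have unit spacing and all turns have the same shape.

Let $c$ have spacing $1/m$, and let a second such serpentine $q=(q_1,q_2)$ have spacing $\eta/m^2$. Then $0\le q_2\le\eta/m$. With $\ell_c,\ell_q$ the two lengths, define on $[0,1]^2$

$$\mathbf S(\mathbf x)=\big(c(u)+q_2(v)\mathbf p(u),\ q_1(v)\big),\qquad u=\ell_cx_1,\quad v=\ell_qx_2.$$

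**Power and metric.** The image lies in a fixed ball, so a constant scaling meets the power constraint. Before this scaling,

$$G=\operatorname{diag}\big(\ell_c^2(1-\kappa q_2)^2,\ \ell_q^2\big).$$

Both entries are of order $m^2$, so the mapping is balanced.

**Curvature.** For this metric $K\,dA=\kappa(u)q_2''(v)\,du\,dv$. Each turn has total curvature $\pi$, so $\omega\le\pi^2(m-1)^2$.

**Distortion.** Suppose $\|\mathbf S(\mathbf x)-\mathbf S(\mathbf x')\|=\delta<\eta^3/m^2$. By (15) for $c$, both $|u-u'|$ and $\|q(v)-q(v')\|$ are at most $\delta/\eta$. By (15) for $q$, $|v-v'|\le\delta/\eta^2$. Thus $\|\mathbf x-\mathbf x'\|\lesssim\delta/m$. In particular, $\mathbf S$ is an embedding.

The maximum likelihood estimate satisfies $\|\mathbf S(\hat{\mathbf x})-\mathbf S(\mathbf x)\|\le2\|\mathbf n\|$. Including anomalous errors, we obtain, for an absolute $c_0>0$,

$$D\lesssim\sigma_n^2/m^2+\exp(-c_0\,\mathrm{SNR}/m^4).$$

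**Optimization.** Take $m=1+\lfloor\epsilon\sqrt\Omega\rfloor$ with a small absolute $\epsilon\le1/\pi$. Then $\omega\le\Omega$. The exponential term is $O(\mathrm{SNR}^{-2})$ and is absorbed by the first. □

### C. Gaussian sources

Take a cube or square of side $C\sqrt{\log\mathrm{SNR}}$, with $C$ large. In the 3:2 case, clip the source to the cube. In the 2:3 case, first apply a diffeomorphism of the plane onto the open unit square that maps the chosen square affinely onto $[1/4,3/4]^2$, and decode with the inverse of this affine map.

The tails contribute $O(\mathrm{SNR}^{-2})$. The scaling multiplies the remaining distortion by $O(\log\mathrm{SNR})$. Balance and the curvature bounds are preserved.

### D. Comparison

Theorems 3 to 6 prove (1) and (2) for every sufficiently large fixed $\beta$. For those sources, and for Gaussian sources, the best slopes of balanced mappings are as follows.

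| Mapping | $\omega=0$ | $\omega\le\mathrm{SNR}^\gamma$ | OPTA slope first reached at |
|---|---|---|---|
| 3:2, distortion (13) | $1/2$ | $(1+\gamma)/2$ for $0\le\gamma\le1/3$ | $\gamma=1/3$ |
| 2:3, exact distortion | $1$ | $1+\gamma$ for $0\le\gamma\le1/2$ | $\gamma=1/2$ |

Ruled and minimal surfaces have $K\le0$. In any balanced coordinates they are therefore limited to the slopes of the split systems, whether or not they split.

Two design goals are raised in [1]: a diagonal metric in which $g_{ii}$ depends only on $z_i$, and the OPTA slope. The first forces $K=0$, so a balanced mapping cannot meet both. The second alone is met by (14).

We do not determine whether the logarithmic losses, for Gaussian sources and at the end of the range in (2), are necessary.

## Appendix A: Collars

Near the boundary of a Riemannian disc, write the metric as $dt^2+J_0^2ds^2$, with $t\le0$ inside. At $t=0$ we have $J_0=1$ and $\partial_tJ_0=\kappa_g$, the geodesic curvature. Extend $J_0$ smoothly, and choose a smooth function $k(s)>\kappa_g^+(s)$.

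Let $\zeta$ be smooth and nonincreasing, equal to one near zero and to zero on $[1,\infty)$. For $t\ge0$ define $J$ by $J(s,0)=1$ and

$$\partial_tJ=\zeta(t/\epsilon)\,\partial_tJ_0+\big(1-\zeta(t/\epsilon)\big)k.$$

For small $\epsilon$, the metric $dt^2+J^2ds^2$ is a smooth extension, and $J=1+tk+O(\epsilon)$. Moreover $K\,dA=-\partial_t^2J\,ds\,dt$, where

$$\partial_t^2J=\zeta\,\partial_t^2J_0+\epsilon^{-1}\zeta'\,(\partial_tJ_0-k).$$

The last term is nonnegative, so the added positive curvature is $O(\epsilon)$. The curve $t=\epsilon$ is strictly convex. Cutting there gives the collar used in Proposition 2.

Now let $w$ be as in that proposition, and cut instead at $t=w(s)$. The new boundary has length at most $2L+\oint wk\,ds+O(\epsilon)$. Extend $w$ to the collar as $w(s)-t$. This extension is 2-Lipschitz and vanishes on the new boundary. Hence $w\le2\min(\tilde d,R)$, where $\tilde d$ is the distance to that boundary. Apply (5), then let $\epsilon\to0$ and $k\downarrow\kappa_g^+$:

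$$\int wK^-dA\le4L+2\oint w\kappa_g^+\,ds+2R\omega.\tag{16}$$

## Appendix B: Chords

**Proposition 4.** Let $c$ be a closed, piecewise smooth plane curve of length $\ell$, parametrized by the boundary of a disc. Divide the disc by finitely many disjoint cross-cuts. For each face $Q$, let $c_Q$ follow $c$ on boundary arcs and straight chords on cross-cuts. For every plane disc $B$ of radius $r$,

$$\sum_Q\int_B|\operatorname{ind}c_Q|\le4\pi r\ell.$$

*Proof:* Approximate $c$ by inscribed polygons whose vertices include all endpoints of the cross-cuts. The winding numbers converge almost everywhere, so by Fatou's lemma we may assume that $c$ is a polygon. Complete the cross-cuts to a triangulation with the same vertices. It suffices to bound the sum of the areas in $B$ of the corresponding plane triangles.

A triangle with two sides of lengths at most $a$ and $b$ has area at most $ab/2$ and lies in a strip of width $\min(a,b)$. Its area in $B$ is therefore at most $\pi\min(a,r)\min(b,r)$.

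Put $\Phi(a)=4\pi r^2(a/r-1+e^{-a/r})\ge0$. Then

$$\Phi(a+b)-\Phi(a)-\Phi(b)=4\pi r^2(1-e^{-a/r})(1-e^{-b/r})\ge\pi\min(a,r)\min(b,r).$$

By induction, the triangles between a subpath of length $a$ and the edge joining its ends contribute at most $\Phi(a)$. Apply this to the path obtained by omitting one side of $c$. The total is at most $\Phi(\ell)\le4\pi r\ell$. □
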